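# On the Limits of Debiasing Performative Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A model provider who minimizes performative risk distorts its predictions to make future data easier to predict. Tsoy et al. (2025) computed this bias for the squared error, binary outcomes and a linear response. We ask whether another loss, proper or not, can remove it. If the response is known, a ridge penalty removes the long-term bias under slow deployment or positive feedback. Under rapid deployment with negative feedback, it does so only up to a threshold, which tends to $1/3$ for a patient provider without friction. Beyond the threshold, we find the exact least bias among regular losses with stable paths. Beyond a second threshold with the same limit, the bias is bounded away from zero over all losses. For any number of outcomes, we characterize by the spectrum of the response when some loss sustains the unbiased equilibrium. If only a bound $a$ on the feedback is known, the minimax long-term bias under rapid deployment is $(C+o(1))a^2$ for an explicit $C>0$. In the one-shot model, it is known to be zero.

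## 1 Introduction

A forecast that a road will be free attracts drivers to it. A forecast that a drug will work can help it work. *Performative risk minimization* (PRM; Perdomo et al., 2020) accounts for such effects by scoring a model on the distribution it induces.

Tsoy et al. (2025) showed that this has a side effect. In their sequential model, a fully informed provider who minimizes the discounted mean squared error (MSE) stays biased forever, because it trades accuracy for a less uncertain population. This trade-off is computed for one particular loss. It is therefore natural to ask whether the bias comes from the MSE or from PRM itself.

One-shot results point to the MSE. For binary outcomes, Oesterheld et al. (2023) make the bias arbitrarily small with an exponential scoring rule. However, a provider who predicts repeatedly has an extra option: it can give up one period to set up the next. We show that this option limits what any loss can achieve.

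**Contributions** We keep the model of Tsoy et al. and let a designer choose the loss.

First, we let the designer know the strength of the response. A ridge penalty then removes the long-term bias, except under rapid deployment with sufficiently negative feedback. In that case we compute the least bias compatible with stability (Theorem 4.2). We also prove an impossibility result that assumes neither stability, continuity nor properness (Theorem 4.3).

Second, for any number of outcomes, we give a necessary and sufficient eigenvalue condition for some loss to sustain the unbiased equilibrium. Whenever any loss does so, a quadratic one does (Theorem 4.4).

Third, we let the designer know only a bound on the strength. We determine the minimax bias over all losses for weak feedback, including the leading constant (Theorem 5.1).

## 2 Related Work

**Performative Prediction** Perdomo et al. (2020) separated performatively optimal from performatively stable models, and Brown et al. (2022) added a state. The response model, the slow and rapid regimes and the bias metric used here are those of Tsoy et al. (2025). They also observed that MSE-optimal paths can oscillate. In contrast to these works, we optimize over the loss.

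**Scoring Rules** Chan (2022) showed that proper scoring rules reward manipulation. The closest work is Oesterheld et al. (2023), who study one deployment under an unknown Lipschitz response. They prove that proper rules can make the bias arbitrarily small for two outcomes, that this requires exponentially growing stakes, and that it fails for three outcomes (their Theorems 5–7). Our upper bound in Theorem 5.1 uses their rule, and the first step of our lower bound is a sequential counterpart of their growth estimate. We show that their positive result for two outcomes fails once the response is delayed, even if improper losses are allowed. Boeken et al. (2025) obtain correct forecasts through conditional forecasts or estimated divergences, which lie outside the risks $\mathbb E\,\ell(\theta,z)$ considered here.

**Regularization** Cyffers et al. (2025) and Hardt (2026) use ridge penalties to control retraining. Their learner fits the current distribution, whereas ours anticipates its own influence.

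**Incentives and Periodic Control** Adding incentive constraints to obtain monotonicity is standard (Rochet, 1987). So is testing a steady state against oscillations in the frequency domain (Bittanti et al., 1973). That test concerns a given smooth objective. We show that unbiasedness forces every loss, however irregular, to pass the same test as a quadratic one.

## 3 Model

### 3.1 Performative Prediction Framework

**Performative Response** The outcome $z\in\{-\frac12,\frac12\}$ has mean $p_t$ at time $t$. After the prediction $\theta_t\in[-\frac12,\frac12]$,

$$p_{t+1}=\alpha\theta_t+\beta p_t+(1-|\alpha|-\beta)\pi,\qquad \beta=(1-|\alpha|)\lambda .$$

Here $\alpha\in(-1,1)$ is the feedback, $\lambda\in[0,1)$ is the friction, and $\pi,p_0\in(-\frac12,\frac12)$.

**Optimization Problem** The provider knows all parameters. For a discount $\gamma\in(0,1)$, it minimizes

$$\sum_{t\ge0}\gamma^tL(\theta_t,p_t^{\rm test}),$$

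where $L(\theta,p)$ is the expectation of $\ell(\theta,z)$ when $z$ has mean $p$. Minimizers are called *PRM paths*. Under *slow deployment*, $p^{\rm test}_t=p_{t+1}$. Under *rapid deployment*, $p_t^{\rm test}=p_t$.

The effect of a prediction on the test mean $j$ periods later is the coefficient of $\zeta^j$ in $\alpha\phi(\zeta)$, where

$$\phi(\zeta)=\frac1{1-\beta\zeta}\ \text{ (slow)},\qquad \phi(\zeta)=\frac{\zeta}{1-\beta\zeta}\ \text{ (rapid)}.$$

We also use

$$k=\frac{|\alpha|}{1-\beta},\qquad \kappa=\frac{\gamma|\alpha|}{1-\gamma\beta},\qquad\text{so that }\kappa\le k<1 .$$

### 3.2 Choice of Loss

A *loss* is any Borel function $\ell(\theta,z)\in\mathbb R\cup\{\infty\}$ that is bounded below. We require that the set $\Theta$ of predictions with finite loss for both outcomes is nonempty. Only these predictions are ever used. On $\Theta$ we write

$$L(\theta,p)=B(\theta)-g(\theta)p .$$

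The designer chooses $\ell$ without knowing $\pi$ or $p_0$, since otherwise there would be nothing to predict.

A loss is *regular* if, on $(-\frac12,\frac12)$, it is finite and continuous and $g$ is increasing with $g'>0$ almost everywhere. The squared, logarithmic, spherical and exponential losses are regular. They remain so after adding any continuous penalty on $\theta$.

### 3.3 Measuring the Impact of a Loss

**Long-Term Bias** We define

$$\operatorname{Bias}_\alpha(\ell)=\sup\ \limsup_{t\to\infty}|\theta_t-p^{\rm test}_t| ,$$

where the supremum is over $\pi$, $p_0$ and all PRM paths. Counting all PRM paths prevents a constant loss from being called unbiased. We set $\operatorname{Bias}_\alpha(\ell)=\infty$ if some instance has no PRM path. By compactness, this does not happen for lower semicontinuous losses.

**Honest Equilibrium** The only constant prediction that is correct in the long run is

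$$y=\frac{(1-|\alpha|-\beta)\pi}{1-\alpha-\beta}.$$

It is the limit of the naive path of Tsoy et al. We often index instances by $y$ instead of $\pi$.

**Stability** A loss is *stable* if for every $\pi$ there is a pair $(x,\chi)$ with two properties. Every PRM path has $(\theta_t,p_t)\to(x,\chi)$, and along PRM paths $\sup_t|\theta_t-x|\to0$ as $p_0\to\chi$.

**Lemma 3.1** (Proof in Appendix A.1). *Consider a PRM path under rapid deployment.*

1. *Its tails are PRM paths. The values $B(\theta_t)$ and $g(\theta_t)$ are bounded, uniformly for $\pi,p_0$ in compact subsets of $(-\frac12,\frac12)$.*
2. *The prediction $\theta_t$ minimizes $L(\theta,p_t)+\nu_t\theta$ over $\Theta$, where*
$$\nu_t=-\alpha\gamma\sum_{j\ge0}(\gamma\beta)^jg(\theta_{t+1+j}).$$
3. *If $\alpha\ne0$ and $\operatorname{Bias}_\alpha(\ell)<(1-k)\varepsilon$, then some tail satisfies $|\theta_t-y|\le\varepsilon$ and $|p_t-y|\le k\varepsilon$ for all $t$.*

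We call such a tail an *$\varepsilon$-tracking path* for $y$. The number $\nu_t$ is the price that the provider attaches to steering.

## 4 Perfect Information

In this section the designer knows $\alpha$, $\lambda$ and $\gamma$. The *ridge loss* is

$$\ell_r(\theta,z)=(\theta-z)^2+(r-1)\theta^2 ,$$

where the penalty may be negative.

### 4.1 Slow Deployment or Positive Feedback

**Proposition 4.1** (Proof in Appendix A.2). *If deployment is slow or $\alpha\ge0$, then $\ell_r$ with $r=1+\alpha\phi(\gamma)$ is stable and has zero long-term bias.*

For $\alpha\ge0$ we have $y=\pi$, so the long-term mean shift disappears as well.

### 4.2 Rapid Deployment with Negative Feedback

Let $\alpha=-a<0$, and define

$$\sigma=\kappa+\frac{a}{1+\beta}+\frac{\gamma a}{1+\gamma\beta},\qquad \tau=\kappa+\frac{2\sqrt\gamma\,a}{1+\sqrt\gamma\beta}.$$

**Theorem 4.2** (Proof in Appendices A.2 and A.3). *Under rapid deployment,*

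$$\inf_{\ell\text{ regular and stable}}\operatorname{Bias}_{-a}(\ell)=\frac{(1-k)\max(\sigma-1,0)}{2(\sigma+k)} .$$

*If $\sigma<1$, the infimum is attained by $\ell_{1-\kappa}$. Otherwise it is approached by $\ell_r$ as $r\downarrow\sigma-\kappa$.*

One might hope to do much better by tolerating small oscillations, by restricting predictions to a grid, or by using a discontinuous loss. The next theorem covers all of these.

**Theorem 4.3** (Proof in Appendix A.5). *Under rapid deployment, if $\tau>1$, then $\inf_\ell\operatorname{Bias}_{-a}(\ell)>0$, where the infimum is over all losses.*

**Discussion** Take $\lambda=0$ and $\gamma\to1$. The ridge loss per period is $r\theta_t^2+2a\theta_t\theta_{t-1}$ plus affine terms. Its steady state is honest only for $r=1-a$. Alternating by $\pm u$ around that state changes the loss per period by $(r-2a)u^2$. Hence the penalty that removes the bias makes oscillation profitable when $a>1/3$. The theorems show that no other loss avoids this conflict.

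The two thresholds are close. For $\lambda=0$ they are $a=1/(1+2\gamma)$ and $a=1/(\gamma+2\sqrt\gamma)$, which equal $0.3571$ and $0.3575$ at $\gamma=0.9$. For each fixed $a>0$, we have $\tau>1$ once $\gamma$ and $\lambda$ are close enough to $1$.

### 4.3 Several Outcomes

Now let $z$ range over the vertices of a full-dimensional simplex $\Delta\subset\mathbb R^d$. Let $\theta_t\in\Delta$ and

$$p_{t+1}=A\theta_t+\beta p_t+c .$$

The matrix $A$ and the number $\beta\in[0,1)$ are known. The unknown $c$ ranges over a nonempty open set on which $A\Delta+\beta\Delta+c\subset\Delta$. In the norm with unit ball $\Delta-\Delta$, this gives $\|A\|<1-\beta$. Thus the honest equilibrium $y=((1-\beta)I-A)^{-1}c$ ranges over an open subset of $\Delta$.

A loss *sustains honesty* if, for every $c$, the constant path $y$ is the unique PRM path from $p_0=y$. Define

$$f_\zeta(\mu)=\frac{1+\mu\phi(\gamma)-2\mu\phi(\zeta)}{1-\mu\phi(\gamma)},\qquad \eta(\mu)=\min_{|\zeta|=\sqrt\gamma}\operatorname{Re}f_\zeta(\mu).$$

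**Theorem 4.4** (Proof in Appendix A.6). *Under either deployment regime, the following are equivalent.*

1. *Some loss sustains honesty.*
2. *Some quadratic loss sustains honesty.*
3. *Every eigenvalue $\mu$ of $A$ has $\eta(\mu)\ge0$, and those with $\eta(\mu)=0$ have no nontrivial Jordan block.*

In the setting of Section 4.2, $\eta(-a)=(1-\tau)/(1+\kappa)$. So honesty can be sustained exactly when $\tau\le1$.

Under rapid deployment with $\beta=0$, the condition $\eta(\mu)\ge0$ reads

$$1-\gamma^2|\mu|^2\ge2\sqrt\gamma\,|\mu|\,|1-\gamma\mu| .$$

Under slow deployment with $\beta=0$, which repeats the one-shot problem, $\eta\equiv1$. The obstruction is therefore purely dynamic.

## 5 Imperfect Information

We return to binary outcomes and rapid deployment. The designer knows $\gamma$ and $\lambda$, but knows only that $|\alpha|\le a$. Let $X_*$ be the unique positive solution of $F(X)=1$, where

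$$F(X)=\sum_{j\ge0}\gamma^{j+1}\big(e^{\lambda^jX}-1\big),\qquad 0^0=1 .$$

**Theorem 5.1** (Proof in Appendix A.7). *Fix $\gamma$ and $\lambda$. As $a\to0$,*

$$\inf_\ell\ \sup_{|\alpha|\le a}\operatorname{Bias}_\alpha(\ell)=(1+o(1))\,\frac{\gamma\,a^2}{(1-\gamma\lambda)X_*},$$

*where the infimum is over all losses. The constant is approached, as $X\uparrow X_*$, by the strictly proper losses*

$$\ell(\theta,z)=-e^{\Lambda\theta}\big(1+\Lambda(z-\theta)\big),\qquad\Lambda=X/a .$$

Without friction the leading term is $\gamma a^2/\ln(1+1/\gamma)$, which tends to $a^2/\ln2$ for a patient provider.

**Comparison with MSE** By Appendix A.2, the worst-case bias of the MSE is $(1+o(1))\gamma a/(2(1-\gamma\lambda))$. A better loss thus gains exactly one power of $a$.

**Discussion** Keeping the bias below $b$ requires the stakes to grow in the prediction at exponential rate about $\kappa/b$. If they grow too fast, the provider forfeits one period by predicting the wrong extreme, which pushes the mean to where the stakes are higher. The equation $F(X)=1$ balances the later gains against the forfeited period.

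## 6 Discussion and Future Work

Whether the bias of PRM can be repaired depends on both the sign of the feedback and the speed of deployment. We illustrate this with the two scenarios of Tsoy et al.

**Case study: drug efficacy estimation** The placebo effect is positive feedback. If its strength is known, a ridge penalty eliminates the long-term exaggeration of efficacy.

**Case study: traffic prediction** Here the feedback is negative and deployment is rapid. Take $\alpha=-0.5$, $\lambda=0$ and $\gamma=0.9$. The MSE is stable, and its worst-case bias is $5.8$ percentage points. The best value over all regular stable losses is $5.3$ points.

**Limitations and future work** Three questions remain open. In the narrow window $\tau\le1<\sigma$, we do not know whether irregular or unstable losses can make the bias arbitrarily small. The lower bound in Theorem 4.3 comes from compactness and is not explicit. Theorem 5.1 does not give the minimax value at a fixed $a$.

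Our lower bounds concern losses that depend on the current prediction and one outcome, as in the definition of performative risk. They do not apply to scores that use the history, or that combine several samples nonlinearly.

## References

- Bittanti, S., Fronza, G., and Guardabassi, G. Periodic control: A frequency domain approach. *IEEE Transactions on Automatic Control*, 1973.
- Boeken, P., Zoeter, O., and Mooij, J. M. Conditional forecasts and proper scoring rules for reliable and accurate performative predictions. arXiv:2510.21335, 2025.
- Brown, G., Hod, S., and Kalemaj, I. Performative prediction in a stateful world. *AISTATS*, 2022.
- Chan, A. Scoring rules for performative binary prediction. arXiv:2207.02847, 2022.
- Cyffers, E., Mirrokni, A., and Mondelli, M. Optimal regularization for performative learning. arXiv:2510.12249, 2025.
- Hardt, M. Retraining seeks stable signals. arXiv:2607.15623, 2026.
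- Oesterheld, C., Treutlein, J., Cooper, E., and Hudson, R. Incentivizing honest performative predictions with proper scoring rules. *UAI*, 2023. arXiv:2305.17601.
- Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. *ICML*, 2020.
- Rochet, J.-C. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.
- Tsoy, N., Kirev, I., Rahimi, N., and Konstantinov, N. On the impact of performative risk minimization for binary random variables. *ICML*, 2025. arXiv:2502.02331.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 3.1

(1) Improving a tail would improve the whole path, so tails are optimal. Assume without loss of generality that $\ell\ge0$, and fix $\theta^\circ\in\Theta$. Every optimal tail costs at most $\max_z\ell(\theta^\circ,z)/(1-\gamma)$, and this also bounds $L(\theta_t,p_t)$. Moreover,

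$$\tfrac12-|p_{t+1}|\ge(1-|\alpha|-\beta)(\tfrac12-|\pi|).$$

So both outcomes have probabilities bounded below, and both values $\ell(\theta_t,\pm\frac12)$ are bounded.

(2) Changing only $\theta_t$, by an amount $u$, changes $p_{t+1+j}$ by $\alpha\beta^ju$. The discounted loss after time $t$ therefore changes by exactly $\gamma^t\nu_tu$.

(3) We have $p_{t+1}-y=\alpha(\theta_t-y)+\beta(p_t-y)$. Hence $\limsup|p_t-y|\le k\limsup|\theta_t-y|$. The triangle inequality then gives $(1-k)\limsup|\theta_t-y|\le\operatorname{Bias}_\alpha(\ell)$. ∎

We record one consequence. Suppose that $\theta$ minimizes the objective in part (2) at $(p,\nu)$, and that $\theta'$ minimizes it at $(p',\nu')$. Adding the two optimality inequalities gives

$$(g(\theta)-g(\theta'))(p-p')\ge(\theta-\theta')(\nu-\nu').\tag{1}$$

### A.2 Proof of Proposition 4.1 and the Upper Bound in Theorem 4.2

Write $H(\zeta)=\alpha\phi(\zeta)=\sum_jH_j\zeta^j$ and $h=(1-k)\pi$. Define

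$$m=\min_{|\zeta|=1}\operatorname{Re}\,[r-H(\zeta)-H(\gamma\zeta)],\qquad x=\frac{h}{r-H(1)-H(\gamma)},\qquad\chi=h+H(1)x .$$

We claim that $\ell_r$ is stable with limit $(x,\chi)$ whenever $m>0$ and $|x|\le\frac12$ for all $\pi$.

Take a PRM path and put $u_t=\theta_t-x$. The derivative of the objective in $\theta_t$ is $2\gamma^tR_t$, where

$$R_t=ru_t-\sum_{j\le t}H_ju_{t-j}-\sum_{j\ge0}\gamma^jH_ju_{t+j}-c_t,\qquad|c_t|\le\beta^t|p_0-\chi| .$$

Moving $\theta_t$ towards $x$ is feasible, so $R_tu_t\le0$. Sum these inequalities over $t<N$. By Parseval's identity, the quadratic terms involving only $u_0,\dots,u_{N-1}$ total at least $m\sum_{t<N}u_t^2$. Since $|u_t|\le1$ and $\sum_jj|H_j|<\infty$, we get

$$m\sum_{t<N}u_t^2\le C\sup_{t\ge N}|u_t|+C|p_0-\chi| .$$

Thus $u$ is square summable, so $u_t\to0$ and $p_t\to\chi$. Letting $N\to\infty$ gives $m\sum_tu_t^2\le C|p_0-\chi|$, which proves the claim.

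For $r=1+H(\gamma)$ we have $x=\chi=y$. If $\alpha\ge0$, then $m=1-k>0$. If $\alpha<0$ and deployment is slow, then $\operatorname{Re}H<0$ on the closed unit disc, so $m\ge r\ge1-k>0$. This proves Proposition 4.1.

Now let deployment be rapid and $\alpha=-a$. On the circle $|\zeta|=\rho\le1$, the minimum of $\operatorname{Re}\phi$ is $-\rho/(1+\beta\rho)$. Hence $m=r-(\sigma-\kappa)$, and

$$x-\chi=\frac{(1-r-\kappa)h}{r+\kappa+k}.$$

If $\sigma<1$, take $r=1-\kappa$. If $\sigma\ge1$, every $r>\sigma-\kappa$ has $|x|\le|h|$. Letting $r\downarrow\sigma-\kappa$ and using $\sup|h|=(1-k)/2$ gives the stated value. ∎

### A.3 Proof of the Lower Bound in Theorem 4.2

Let $\sigma>1$, and let $b^*$ be the stated value. Suppose that a regular stable loss has bias below $b^*$. Index its limits by $h=(1-k)\pi$, so that $\chi(h)=h-kx(h)$. The limiting bias is $(1+k)x(h)-h$.

Since $1<\sigma\le3k$, we have $b^*\le(1-k)/2\le k$. Therefore $|x(h)|<\frac12$.

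By Lemma 3.1(2) and continuity,

$$x(h)\ \text{ minimizes }\ \theta\mapsto B(\theta)-g(\theta)\chi(h)+\kappa g(x(h))\,\theta .\tag{2}$$

If $x(h')>x(h)$, inequality (1) gives $h'-h\ge(k+\kappa)(x(h')-x(h))$. So $x(\cdot)$ is nondecreasing and Lipschitz.

It suffices to prove that its derivative satisfies $\dot x\le1/(\sigma+k)$ almost everywhere. The limiting bias then decreases at rate at least $(\sigma-1)/(\sigma+k)$ over an interval of length $1-k$. The supremum of its absolute value is thus at least $b^*$, a contradiction.

Suppose instead that $\dot x>1/(\sigma+k)$ on a set of positive measure. The image of this set under $x(\cdot)$ has positive measure. So we can fix such an $h$ for which $s=g'(x(h))$ exists and is positive. Write $x,\chi$ for the values at $h$, and put

$$r=1/\dot x(h)-k-\kappa\in[0,\sigma-\kappa).$$

**Step 1: the loss is locally a ridge loss.** Define

$$\Gamma(u)=g(x+u)-g(x),\qquad D(u)=B(x+u)-B(x)-\chi\Gamma(u)+\kappa g(x)u .$$

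For small $v$, the point $x+v$ is the limit for some parameter $h+v/\dot x(h)+o(v)$. The corresponding mean is $\chi_v=\chi+(r+\kappa)v+o(v)$. Applying (2) at that parameter gives

$$D(v')-D(v)\ge(\chi_v-\chi)(\Gamma(v')-\Gamma(v))-\kappa\Gamma(v)(v'-v)=rs\,v(v'-v)+o(v^2+v'^2).$$

Sum this along $0,u/n,\dots,u$, once in each direction. We obtain $\limsup_{u\to0}|D(u)/u^2-rs/2|\le rs/(2n)$ for every $n$. Hence $D(u)=rsu^2/2+o(u^2)$.

**Step 2: rescaling.** Take PRM paths with $p_0\to\chi$ and $p_0\ne\chi$. Put $u_t=\theta_t-x$ and $e_t=p_t-\chi$. By stability, $M=\max_t\max(|u_t|,|e_t|)$ is attained, is positive, and tends to $0$. Passing to tails, assume that it is attained at $t=0$.

Along a subsequence, $(u_t,e_t)/M$ converges for every $t$. The limit $(\hat u_t,\hat e_t)$ is bounded and not identically zero. By Lemma 3.1(2), $u_t$ minimizes

$$u\mapsto D(u)-e_t\Gamma(u)+u\,\gamma a\sum_{j\ge0}(\gamma\beta)^j\Gamma(u_{t+1+j}).$$

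Divide by $sM^2$ and pass to the limit. Then $\hat u_t$ minimizes $ru^2/2-(\hat e_t-\hat\nu_t)u$ over $\mathbb R$, where $\hat\nu_t=\gamma a\sum_j(\gamma\beta)^j\hat u_{t+1+j}$. Consequently,

$$r\hat u_t=\hat e_t-\hat\nu_t,\qquad\hat e_{t+1}=\beta\hat e_t-a\hat u_t,\qquad\hat\nu_t=\gamma a\hat u_{t+1}+\gamma\beta\hat\nu_{t+1}.$$

**Step 3: there is no bounded solution.** The middle equation shows that $\hat e\not\equiv0$. Eliminating $\hat u$ and $\hat\nu$, we find that $\hat e$ solves the recurrence with characteristic polynomial

$$q(\xi)=(a-r\beta)(\gamma\xi^2+1)+\big[r(1+\gamma\beta^2)-2\gamma a\beta\big]\xi .$$

Here $r\beta\le(\sigma-\kappa)\beta<a$, so $q$ is quadratic and its roots have product $1/\gamma>1$. Also,

$$q(1)=(1-\beta)(1-\gamma\beta)(r+\kappa+k)>0,\qquad q(-1)=(1+\beta)(1+\gamma\beta)(\sigma-\kappa-r)>0 .$$

Nonreal roots have modulus $\gamma^{-1/2}>1$. If the roots are real, an even number of them lie in $[-1,1]$, and their product forces this number to be zero. So every nonzero solution is unbounded, a contradiction. ∎

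### A.4 A Smoothing Lemma

We use the setting of Section 4.3, which includes the binary case. Put $K=\phi(\gamma)A$, and write the expected loss as

$$L(\theta,p)=-G(\theta)+\langle g(\theta),\theta-p\rangle .$$

Start from $p_0=y$ and predict $y+u_t$. The test means are $y+e_t$, where the generating functions satisfy $\hat e(\zeta)=\phi(\zeta)A\hat u(\zeta)$. The excess loss over the constant path is

$$E(y,u)=\sum_t\gamma^t\big[G(y)-G(y+u_t)+\langle g(y+u_t),u_t-e_t\rangle\big].$$

This expression is linear in $(G,g)$ and commutes with translations of $y$.

**Lemma A.1.** *Let $G$ and $g$ be locally bounded Borel functions on an open set $\Omega$. Suppose that for almost every $y$, we have $E(y,u)\ge0$ for all finitely supported $u$ with $y+u_t\in\Omega$. Let $\bar G,\bar g$ be their convolutions with a smooth, compactly supported probability density. On the open set where these are defined, $\nabla\bar G=(I-K)^\top\bar g$, and $P=\nabla^2\bar G$ satisfies $P\succeq0$ and*

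$$\operatorname{Re}\,v^*Pf_\zeta(A)v\ge0\qquad\text{for all }v\in\mathbb C^d,\ |\zeta|=\sqrt\gamma .\tag{3}$$

*Proof.* The excess $\bar E$ built from $(\bar G,\bar g)$ is the convolution of $E$ in $y$. So $s\mapsto\bar E(y,su)$ has a local minimum at $0$. We have $\sum_t\gamma^te_t=K\sum_t\gamma^tu_t$, so the vanishing of the linear term gives $\nabla\bar G=(I-K)^\top\bar g$.

By this identity and Parseval's identity, the coefficient of $s^2$ is

$$Q_P(u)=\sum_t\gamma^t\Big[u_t^\top P(I-K)^{-1}(u_t-e_t)-\tfrac12u_t^\top Pu_t\Big]=\tfrac12\int\operatorname{Re}\,\hat u(\zeta)^*Pf_\zeta(A)\hat u(\zeta),\tag{4}$$

where the integral is the average over $|\zeta|=\sqrt\gamma$. This coefficient is nonnegative.

For complex $u$, the right side of (4) equals $Q_P(\operatorname{Re}u)+Q_P(\operatorname{Im}u)\ge0$. Fix $\zeta_0$ on the circle, and take $u_t=\zeta_0^{-t}v/\sqrt N$ for $t<N$ and $u_t=0$ afterwards. The integral becomes a Fejér mean, and letting $N\to\infty$ gives (3) at $\zeta_0$.

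The left side of (3) is harmonic in $\zeta$, so (3) also holds inside the circle. At $\zeta=\gamma$ we have $f_\gamma(A)=I$, which gives $P\succeq0$. ∎

### A.5 Proof of Theorem 4.3

Suppose that $\operatorname{Bias}_{-a}(\ell_n)<(1-k)\varepsilon_n$ with $\varepsilon_n\to0$. Fix $Y>0$ such that every $y\in[-Y,Y]$ is an honest equilibrium. For each $n$ and each such $y$, start from $p_0=y$ and fix an $\varepsilon_n$-tracking tail. Let $\Theta_n$ be the set of predictions on these tails. By Lemma 3.1(1), $g_n$ is bounded on $\Theta_n$.

**Step 1: normalization.** The sum $\sum_t\gamma^t(p_t+\kappa\theta_t)$ does not depend on the predictions. So adding a multiple of $z+\kappa\theta$ to the loss preserves PRM paths, while shifting $g$ by a constant. Positive scaling and additive constants also preserve PRM paths.

For large $n$, the function $g_n$ is not constant on $\Theta_n$. Otherwise we could make it zero, and Lemma 3.1(2) would make $B_n$ constant on $\Theta_n$. The path for $-Y$ would then be optimal in the instance for $Y$, contradicting Lemma 3.1(3).

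We may therefore assume that $\inf_{\Theta_n}g_n=0$ and $\sup_{\Theta_n}g_n=1$. Then $0\le\nu_t\le\kappa$ on the chosen paths. By Lemma 3.1(2), we may also assume $|B_n|\le2$ on $\Theta_n$.

Along a subsequence, the closures of the sets $\{(\theta,B_n(\theta),g_n(\theta)):\theta\in\Theta_n\}$ converge in Hausdorff distance to a compact set

$$\mathcal M\subset[-Y,Y]\times[-2,2]\times[0,1].$$

It has a point over every $y\in[-Y,Y]$, a point with $g=0$, and a point with $g=1$.

**Step 2: the limit is monotone.** Let $(\theta_t)$ and $(\theta'_t)$ be the chosen paths for $y$ and $y'$, where $y-y'>2\varepsilon_n(1+\kappa)/(1-\kappa)$. Put

$$\omega=\sup_{s,t}\,[g_n(\theta'_s)-g_n(\theta_t)].$$

Then $\nu'_s-\nu_t\le\kappa\omega$. If $\omega>0$, inequality (1) gives

$$\omega(y-y'-2\varepsilon_n)\le\kappa\omega(y-y'+2\varepsilon_n),$$

which is false. Hence $\omega\le0$. In the limit, $y'<y$ implies $g'\le g$ for all points $(y,B,g)$ and $(y',B',g')$ of $\mathcal M$.

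Passing to the limit in Lemma 3.1(2) also gives $|(gy-B)-(g'y'-B')|\le2|y-y'|$. Thus $G=gy-B$ is a Lipschitz function of $y$ alone. By monotonicity, $\mathcal M$ has a single point over all but countably many $y$.

**Step 3: the limit is flat.** Fix such a $y$. The triples along its $n$-th path converge to that single point, uniformly in $t$. Replace finitely many predictions on this path by ones whose triples approximate given points of $\mathcal M$. This cannot lower the loss. In the limit we get $E(y,u)\ge0$, where each $g(y+u_t)$ may be any value that $\mathcal M$ takes over $y+u_t$.

Apply Lemma A.1 to any selection $g$ on $(-Y,Y)$. Since $\eta(-a)=(1-\tau)/(1+\kappa)<0$, every smoothing has $P=0$. Therefore $g$ equals a constant $g_0$ on $(-Y,Y)$, and $G$ is affine on $[-Y,Y]$ with slope $(1+\kappa)g_0$. It follows that

$$E(y,u)=\sum_t\gamma^t\big(g(y+u_t)-g_0\big)(u_t-e_t).$$

**Step 4: a profitable deviation.** If $g_0<1$, the point with $g=1$ lies over $Y$. Choose $y$ with $0<Y-y<aY$. Take $u_0=-Y$, $u_1=Y-y$, and $u_t=0$ afterwards. Then $e_1=aY$, and

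$$E(y,u)=\gamma(1-g_0)(Y-y-aY)<0 .$$

If $g_0=1$, the point with $g=0$ lies over $-Y$, and the mirror deviation gives $E<0$. Both cases contradict Step 3. ∎

### A.6 Proof of Theorem 4.4

The implication (2)⇒(1) is immediate.

**(1)⇒(3).** As in Lemma 3.1(1), $G$ and $g$ are locally bounded on the set of honest equilibria. By uniqueness, $E(y,u)>0$ for $u\ne0$.

Fix an honest equilibrium $y_0$ and a smooth density $\rho$ with small support and $\rho(0)>0$. Let $P_1(y)$ be the Hessian from Lemma A.1, and put $P=(P_1*\rho)(y_0)$. By averaging, $P\succeq0$ and $P$ satisfies (3).

We claim that $P\succ0$. If $v^\top Pv=0$ for a real $v\neq0$, then $P_1(y)v=0$ near $y_0$. So $\nabla\bar G$ and $\bar g$ are constant on a short segment $y_0+sv$. For $u=(sv,0,0,\dots)$, the excess $\bar E(y_0,u)$ then equals its linear term, which is zero. But for small $s\ne0$ it is an average of positive numbers, a contradiction.

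If $Av=\mu v$ with $v\neq0$, then (3) now gives $\eta(\mu)\ge0$. Suppose further that $\operatorname{Re}f_\zeta(\mu)=0$ for some $\zeta$ on the circle, and that $Aw=\mu w+v$. Then

$$f'_\zeta(\mu)=\frac{2(\phi(\gamma)-\phi(\zeta))}{(1-\mu\phi(\gamma))^2}\neq0,$$

since otherwise $f_\zeta\equiv1$. For $\xi\in\mathbb C$, inequality (3) at the vector $w+\xi v$ reads

$$\operatorname{Re}\big[f'_\zeta(\mu)\,(w+\xi v)^*Pv\big]\ge0 .$$

This fails for a suitable $\xi$, because $v^*Pv>0$.

**(3)⇒(2).** Choose a basis of $\mathbb C^d$, closed under conjugation, in which $A$ has Jordan form with off-diagonal entries scaled to a small $\delta>0$. The matrix $P\succ0$ that makes this basis orthonormal is real.

In this basis, consider the Hermitian part of $f_\zeta(A)$ for $|\zeta|=\sqrt\gamma$. On blocks with $\eta(\mu)>0$, it is positive definite if $\delta$ is small. The remaining blocks are scalars. For them, $\zeta\mapsto f_\zeta(\mu)$ is a nonconstant Möbius map, so its real part is positive except at one point of the circle.

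Now take

$$\ell(\theta,z)=\theta^\top P(I-K)^{-1}(\theta-z)-\tfrac12\theta^\top P\theta .$$

For this loss, $E(y,u)=Q_P(u)$ exactly, for every bounded $u$. By (4), this is positive unless $u=0$. ∎

### A.7 Proof of Theorem 5.1

We use the score $S=-L$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $a\to0$. They are uniform over losses, instances and paths, once $\gamma$, $\lambda$ and the constants $X,\delta$ below are fixed.

#### Upper bound

Fix $0<X<X_*$, and put $\Lambda=X/a$ and $S(\theta,p)=e^{\Lambda\theta}(1+\Lambda(p-\theta))$. Then

$$g(\theta)=\Lambda e^{\Lambda\theta}>0,\qquad\partial_\theta S=\Lambda^2e^{\Lambda\theta}(p-\theta).$$

By Lemma 3.1(2), $\theta_t\ge p_t$ if $\alpha\ge0$, and $\theta_t\le p_t$ if $\alpha<0$. Moving $\theta_t$ towards $p_t$ is feasible, so

$$\Lambda^2e^{\Lambda\theta_t}|\theta_t-p_t|\le|\nu_t| .\tag{5}$$

We show that the long-term bias is at most $(1+o(1))\kappa/\Lambda$. This suffices, since $\kappa\le\gamma a/(1-\gamma\lambda)$.

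**Case $\alpha\ge0$.** Let $M=\limsup\theta_t$. The dynamics and $\theta_t\ge p_t$ give

$$y\le\liminf p_t\le\limsup p_t\le y+k(M-y).$$

Along times with $\theta_t\to M$, inequality (5) gives $M-\limsup p_t\le\kappa/\Lambda$. The long-term bias is therefore at most $M-y\le\kappa/((1-k)\Lambda)$.

**Case $\alpha<0$.** Put $d_t=p_t-\theta_t\in[0,1]$, $v_t=\Lambda(p_t-y)$ and $b=\beta+\alpha\in[-a,\lambda]$. Then

$$v_{t+1}=bv_t+\Lambda|\alpha|d_t,\qquad\Lambda|\alpha|\le X .$$

After discarding an initial segment, we have $-Ca\le v_t\le C$ for a constant $C$.

Measure scores in units of $e^{\Lambda y}$. The score at time $t$ is $e^{v_t}\psi(\Lambda d_t)$, where $\psi(s)=(1+s)e^{-s}$ decreases from $1$ to $0$. Predicting correctly forever from state $v$ earns $U(v)=\sum_j\gamma^je^{b^jv}$. Define

$$\begin{aligned}W_t&=e^{v_t}\psi(\Lambda d_t)+\gamma U(v_{t+1})-U(v_t)\\&=e^{v_t}\big(\psi(\Lambda d_t)-1\big)+\sum_{j\ge0}\gamma^{j+1}e^{b^{j+1}v_t}\big(e^{b^j\Lambda|\alpha|d_t}-1\big).\end{aligned}$$

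We have $e^{b^{j+1}v_t}\le e^{v_t+2Ca}$. By convexity, $e^{b^j\Lambda|\alpha|d_t}-1\le d_t(e^{|b|^jX}-1)$. Since $F(X)<1$, there is a constant $\rho<1$ such that, for small $a$,

$$W_t\le e^{v_t}\big[\psi(\Lambda d_t)-1+\rho d_t\big].$$

Suppose that the bracket is at least $-o(1)$. Then $\psi(\Lambda d_t)\ge1-\rho-o(1)$, so $\Lambda d_t=O(1)$ and $d_t=O(a)$. This in turn gives $\psi(\Lambda d_t)\ge1-o(1)$, so $\Lambda d_t=o(1)$. In particular, the bracket never exceeds $o(1)$, and $W_t\le o(1)$ for all $t$.

Every tail is at least as good as predicting correctly, so telescoping gives $\sum_j\gamma^jW_{t+j}\ge0$. Hence $W_t\ge-o(1)$, and so $\Lambda d_t=o(1)$ for all $t$. For large $t$ it follows that $v_t=o(1)$ and $\Lambda(\theta_t-y)=o(1)$. Inequality (5) now gives $d_t\le(1+o(1))\kappa/\Lambda$.

#### Lower bound

Fix $X>X_*$, and fix $\delta\in(0,\frac18)$ with $F((1-3\delta)X)>1$. Evaluate $\beta$, $k$ and $\kappa$ at $|\alpha|=a$, so that $k$ and $\kappa$ are both of order $a$. Put $\varepsilon=\kappa a/X$.

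Suppose that, along a sequence $a\to0$, some loss satisfies

$$\operatorname{Bias}_\alpha(\ell)<(1-k)\varepsilon\qquad\text{for }\alpha\in\{-a,0,a\}.$$

We derive a contradiction, which proves the bound.

Define the convex functions

$$\Phi(p,\nu)=\sup_{\theta\in\Theta}\,[S(\theta,p)-\nu\theta],\qquad V(p)=\Phi(p,0).$$

Both are finite. If $\theta$ attains the supremum, then $(g(\theta),-\theta)$ is a subgradient of $\Phi$ at $(p,\nu)$. We write $V'$ for the right derivative of $V$.

For $\alpha=0$ and $p_0=\pi=p$, the PRM paths are exactly the sequences of maximizers of $S(\cdot,p)$. So a maximizer $\vartheta(p)$ exists, and every maximizer lies within $\varepsilon$ of $p$.

Put $w=\frac12-2\delta$ and $g_\pm=g(\vartheta(\pm w))$. These are subgradients of $V$ at $\pm w$, so $g_+\ge g_-$. They differ, since otherwise $\vartheta(-w)$ would also be a maximizer at $w$. Reflecting the loss and adding a constant if necessary, we may assume

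$$g_+\ge|g_-|,\qquad g_+>0,\qquad V(w)=0 .$$

**Step 1: small bias forces exponential growth.** Let $N=a^{-1/2}$, $s\in[w,\frac12-\frac\delta2]$ and $m=V'(s)>0$. We claim that

$$V'(s+N\varepsilon)\ge m\big(1+(1-o(1))N\kappa\big).\tag{6}$$

Since $N\kappa\to0$, we may assume that $m\le V'\le2m$ on $[s,s+N\varepsilon]$.

*Prices.* Let $y\in[s+2\varepsilon,s+(N-2)\varepsilon]$. For small $a$, it is an honest equilibrium for both $\alpha=\pm a$. Take an $\varepsilon$-tracking path for either sign. Comparing $\theta_t$ with $\vartheta(p_t)$ in Lemma 3.1(2) gives

$$S(\theta_t,p_t)\ge V(p_t)-3\varepsilon|\nu_t| .$$

Also, $S(\theta_t,p_t\pm\varepsilon)\le V(p_t\pm\varepsilon)$. Therefore

$$m-3|\nu_t|\le g(\theta_t)\le2m+3|\nu_t| .$$

Since $|\nu_t|\le\kappa\sup_j|g(\theta_j)|$, we get $\sup_j|g(\theta_j)|\le3m$, and then $g(\theta_t)\ge(1-9\kappa)m$. Put $\bar\nu=\kappa(1-10\kappa)m$. Then $\nu_t>\bar\nu$ for $\alpha=-a$, and $\nu_t<-\bar\nu$ for $\alpha=a$.

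Thus there are points $p^\pm(y)$ within $k\varepsilon$ of $y$, and prices $\nu^\pm$ with $\pm\nu^\pm>\bar\nu$, such that $\Phi(p^\pm(y),\nu^\pm)$ is attained by a prediction within $\varepsilon$ of $y$.

*Values.* Let $\Phi^\pm=\Phi(\cdot,\pm\bar\nu)$. On $[s+3\varepsilon,s+(N-3)\varepsilon]$,

$$\Phi^\pm(p)\pm\bar\nu p=V(p)+O(\bar\nu\varepsilon).\tag{7}$$

The lower bound follows by using the prediction $\vartheta(p)$. At $p=p^\pm(y)$, convexity in $\nu$ and the maximizer at $\nu^\pm$ give the upper bound $V(p)+2\bar\nu\varepsilon$. A general $p$ lies between $p^\pm(p-k\varepsilon)$ and $p^\pm(p+k\varepsilon)$, both within $2k\varepsilon$ of it. So convexity in $p$ extends the upper bound, with an extra error $4mk\varepsilon=O(\bar\nu\varepsilon)$.

*Slopes.* Let $(f,-\xi)$ be a subgradient of $\Phi$ at $(p^+(y),\bar\nu)$, and let $(\tilde f,-\tilde\xi)$ be one at $(p^-(y-2\varepsilon),-\bar\nu)$. Convexity in $\nu$ gives $\xi\ge y-\varepsilon\ge\tilde\xi$. Monotonicity of subgradients gives

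$$(f-\tilde f)\big(p^+(y)-p^-(y-2\varepsilon)\big)\ge2\bar\nu(\xi-\tilde\xi)\ge0 ,$$

so $f\ge\tilde f$. With $l=2(1+k)\varepsilon$, it follows that $(\Phi^+)'(p)\ge(\Phi^-)'(p-l)$ for almost every $p$ between $s_1=s+7\varepsilon$ and $s_2=s+(N-3)\varepsilon$.

Integrating and using (7), we get

$$[V(s_2)-V(s_2-l)]-[V(s_1)-V(s_1-l)]\ge2\bar\nu\varepsilon\,(N-O(1)).$$

The left side is at most $l\,(V'(s+N\varepsilon)-m)$. This proves (6).

Iterating (6), we find $\Lambda=(1-o(1))\kappa/\varepsilon=(1-o(1))X/a$ such that

$$V'(s')\ge e^{\Lambda(s'-s)-o(1)}\,V'(s)\qquad\text{for }w\le s\le s'\le\tfrac12-\tfrac\delta2 .\tag{8}$$

**Step 2: exponential growth rewards a sacrifice.** Take $\alpha=-a$ and $y=w+\delta$. Put $\bar p=y+k\varepsilon$ and $\bar V=V(\bar p)$. By (8) and $V(w)=0$, we have $g_+=o(\bar V)$ and

$$V(\bar p+d)\ge\int_{w+d}^{\bar p+d}V'\ge e^{\Lambda d-o(1)}\bar V\qquad\text{for }0\le d\le\delta/4 .\tag{9}$$

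An $\varepsilon$-tracking path for $y$ scores at most $V(p_t)\le\bar V$ in each period. From the same initial state, consider instead predicting $\vartheta(-w)$ once and $\vartheta(\tilde p_t)$ afterwards, where $\tilde p_t$ are the resulting means.

The first score is

$$V(-w)+g_-(p_0+w)\ge-2g_+=-o(\bar V).$$

The means satisfy $\tilde p_1-y=a(1-3\delta)+O(a^3)$ and $\tilde p_{t+1}-y=(\beta-a)(\tilde p_t-y)+O(a^3)$ for $t\ge1$. Hence, uniformly in $j\ge0$,

$$d_j:=\tilde p_{j+1}-\bar p=a(1-3\delta)\lambda^j+O(a^2).$$

Put $Z_j=V(\tilde p_{j+1})/\bar V-1$. If $d_j\ge0$, which includes $j=0$, then (9) gives

$$Z_j\ge e^{(1-3\delta)\lambda^jX}-1-o(1).$$

If $d_j<0$, then $|d_j|=O(a^2)$ and $\lambda^j=O(a)$. In this case, convexity of $V$ gives $Z_j\ge(d_j/d_0)Z_0\ge-O(a)Z_0$. Summing over $j$,

$$\sum_{j\ge0}\gamma^{j+1}Z_j\ge(\gamma-O(a))Z_0+\sum_{j\ge1}\gamma^{j+1}\big(e^{(1-3\delta)\lambda^jX}-1\big)-o(1)\ge F((1-3\delta)X)-o(1).$$

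The deviation therefore beats the tracking path by at least

$$\bar V\big[F((1-3\delta)X)-1-o(1)\big],$$

which is positive for small $a$. This contradicts the optimality of the tracking path. ∎
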